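\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{principle}{Principle}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\HA}{\texttt{HA-SME}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\kept}[1]{\langle #1\rangle}

\title{\bf A Short Derivation of the Hessian-Aware\\
Stochastic Modified Equation for SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Hessian-Aware Stochastic Modified Equation (\HA) of Li, Shen, Zhang and He
is a continuous-time model of Stochastic Gradient Descent (SGD). Its drift and
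diffusion are power series in the stepsize, defined by a recursion that
discards certain high-order derivatives. The main theorem of their paper solves
this recursion and sums the series. Its proof enumerates the surviving terms in
arbitrary products of differential operators and then solves combinatorial
recurrences. We prove the full theorem without either step. Each equation of
the recursion is a polynomial identity, and it can be tested on strongly convex
quadratics, where the discarded terms vanish. There, one step of SGD and the
generator of \HA{} share an explicit basis of eigenfunctions, and comparing
eigenvalues settles all orders at once. We also deduce the weak approximation
bounds for \HA{} and, when its coefficients are real, its exactness on
quadratics.
\end{abstract}

\section{Introduction}

Let $f(x)=\E_\xi[F(x;\xi)]$ be a smooth objective on $\R^d$, to be minimized by
Stochastic Gradient Descent (SGD) with a constant stepsize $\eta>0$ and
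independent samples $\xi_k$:
\begin{equation}\label{eq:sgd}
  x_{k+1}=x_k-\eta\nabla F(x_k;\xi_k).
\end{equation}
The stochastic gradient at $x$ has mean $\nabla f(x)$ and covariance
$\Sigma(x)$. To study how the iterates leave a stationary point, one often
replaces \eqref{eq:sgd} by a stochastic differential equation (SDE).
\citet{li2026} showed that the standard SDE models can remain trapped where SGD
escapes. As a remedy, they proposed \HA, an SDE of the form
\begin{equation}\label{eq:sde}
  dX_t=b(X_t)\,dt+\sqrt{\cD(X_t)}\,dW_t,\qquad
  b=\sum_{p\ge0}\eta^pg_p,\qquad \cD=\sum_{p\ge1}\eta^ph_p .
\end{equation}
The components $g_p$ and $h_p$ come from Stochastic Backward Error Analysis
(SBEA), which matches the one-step expansions of \eqref{eq:sgd} and
\eqref{eq:sde} under a term selection rule. Their main theorem, on which the
definition of \HA{} rests, states that both series converge when
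$\eta\|\nabla^2f(x)\|<1$ and gives the sums in closed
form.\footnote{This is the first theorem in Section~4 of \citet{li2026}. Section
and appendix numbers refer to the arXiv version.}

\paragraph{The existing derivation and its difficulty.}
The only proof known to us is in Appendix~A of \citet{li2026}. An induction on
$p$ classifies the terms that survive in a product of generators, and finds
three families. The first gives the drift, whose coefficients are obtained as in
\citet{rosca2023}. The second is quadratic in $\nabla f$, and a binomial
identity and a generating function show that it cancels. The third gives a
fourfold convolution recurrence for the diffusion, which is solved by another
generating function. The final formulas are much simpler than this route to
them, which raises a question:
\begin{quote}
\emph{Can the SBEA recursion be solved without expanding a product of
generators?}
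\end{quote}

\paragraph{Our contributions.}
We show that it can.
\begin{itemize}
\item \textbf{A short proof of the main theorem.}
  Theorem~\ref{thm:main} contains the theorem of \citet{li2026} and the lemma on
  the components that precedes it, with the same stepsize range. The Hessian may
  be indefinite or singular, and $\Sigma$ may be degenerate, depend on $x$, and
  fail to commute with the Hessian. The complete proof,
  Appendices~\ref{app:series}--\ref{app:main}, takes about a page. Beyond linear
  algebra, it uses two textbook facts: the Taylor series of a function
  holomorphic on a bidisc converges absolutely there, and a real polynomial that
  vanishes on a nonempty open set is zero.
\item \textbf{Consequences.}
  We deduce the order-2 weak approximation guarantee, its refinement with a
  leading coefficient free of the smoothness parameter, and exact recovery on
  quadratics. These statements are essentially those of \citet{li2026}. They are
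  not used in the proof of Theorem~\ref{thm:main}.
\end{itemize}

\subsection{Related Work}

\paragraph{Modified equations.}
\citet{shardlow2006} developed weak modified equations for discretized SDEs, and
\citet{debussche2012} constructed modified generators as formal series to all
orders. For SGD, \citet{li2017} obtained first- and second-order models, and
\citet{feng2017} gave the semigroup error analysis that we follow in
Appendix~\ref{app:weak}. The drift of \HA{} is the Principal Flow of
\citet{rosca2023}, who derived its series by induction and noted that it is
exact for gradient descent on quadratics.

\paragraph{Exactly solvable linear models.}
The closest earlier idea is due to \citet{zygalakis2011}, who used Gaussianity
to find an SDE that a numerical method for a linear SDE solves exactly in the
weak sense. \citet[Section~6.3]{li2026} likewise recover their formulas on
quadratics by matching moments. They do this after the construction, and do not
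use it to solve the recursion. Our point is that the quadratic case already
proves the general theorem.

The tools we use are classical. Testing a universal expansion on specially
chosen polynomial problems is standard in the theory of order conditions
\citep{hairer2006}. Restricting a generator to polynomials of bounded degree
underlies the theory of polynomial processes \citep{cuchiero2012}. Eigenfunctions
shared by a generator and its transition operator are used to estimate
diffusions \citep{kessler1999,crommelin2011}. The constants in our
eigenfunctions are the entries of the stationary covariance of SGD on a
quadratic; see, e.g., \citet{liu2021}.

\subsection{Paper Structure}

Section~\ref{sec:prelim} recalls SBEA, and Section~\ref{sec:main} states the
main theorem and the two lemmas behind it. Sections~\ref{sec:weak}
and~\ref{sec:quad} give its consequences for general and quadratic objectives,
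and Section~\ref{sec:conclusion} concludes. The appendices contain all proofs,
in the same order.

\section{Preliminaries}\label{sec:prelim}

This section fixes notation and recalls the recursion that defines \HA. We take
only definitions from \citet{li2026}.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the
Frobenius norm, and $A:B=\operatorname{tr}(A^\top B)$. At a point $x$, usually
omitted, we diagonalize $\nabla^2f=U\Lambda U^\top$ with $U$ orthogonal and
$\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and we set
\[
  \mu_i=1-\eta\lambda_i,\qquad \sigma=U^\top\Sigma U .
\]
Scalar functions of $\Lambda$ act on its diagonal entries. Logarithms are
principal, and removable singularities are filled in by continuity. The space
$C_b^m$ consists of the functions with bounded continuous derivatives of orders
$0$ to $m$, and $|v|_m=\sum_{1\le|\alpha|\le m}\sup_x|\partial^\alpha v(x)|$.

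\subsection{Stochastic Backward Error Analysis (SBEA)}

One step of SGD acts on a test function $u$ by
$Pu(x)=\E[u(x-\eta\nabla F(x;\xi))]$. Its formal Taylor expansion is
$Pu=u+\sum_{p\ge0}\eta^{p+1}\Phi_p$, where
\[
  \Phi_0=-\nabla f\cdot\nabla u,\qquad
  \Phi_1=\tfrac12\big(\nabla f\nabla f^\top+\Sigma\big):\nabla^2u,
\]
and every term of $\Phi_p$ contains a derivative of $u$ of order $p+1$.

The generator of \eqref{eq:sde} is $\cL=\sum_{p\ge0}\eta^p\cL_p$, where
$\cL_p=g_p\cdot\nabla+\frac12h_p:\nabla^2$, the matrices $h_p$ are symmetric,
and $h_0=0$. Collecting powers of $\eta$ gives the formal expansion
$e^{\eta\cL}u=u+\sum_{p\ge0}\eta^{p+1}\Psi_p$, with
\begin{equation}\label{eq:psi}
  \Psi_p=\cL_pu+\sum_{n=2}^{p+1}\frac1{n!}
  \sum_{\substack{l_1,\dots,l_n\ge0\\ l_1+\dots+l_n=p+1-n}}
  \cL_{l_1}\cdots\cL_{l_n}u .
\end{equation}
The two expansions are matched under the following rule, which is Principle~3 of
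\citet{li2026}.

\begin{principle}[Term selection]\label{principle}
Expand by the product rule. Discard every monomial that contains a derivative of
$f$ or $u$ of order at least three, or a derivative of $\Sigma$ of order at
least one. Writing $\kept{\cdot}$ for what remains, require
\begin{equation}\label{eq:match}
  \kept{\Psi_p}=\kept{\Phi_p}\qquad\text{for all }p\ge0,
\end{equation}
identically in $(\nabla f,\nabla^2f,\Sigma,\nabla u,\nabla^2u)$.
\end{principle}

The unknowns $g_p$ and $h_p$ are polynomials in the entries of $\nabla f$,
$\nabla^2f$ and $\Sigma$. This is not an extra assumption. At order $p$, SBEA
reads them off from the coefficients of $\nabla u$ and $\nabla^2u$ in what
remains of $\Phi_p$ and of the double sum in \eqref{eq:psi}, and that sum
involves only earlier components.

\section{Hessian-Aware Stochastic Modified Equation}\label{sec:main}

We write down a candidate solution of \eqref{eq:match}, sum it, and verify it.
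Define $c_p$ and $a_{k,m}$ as the Taylor coefficients at the origin of
\begin{equation}\label{eq:gen}
  c(z)=\frac{\log(1-z)}{z}=\sum_{p\ge0}c_pz^p,\qquad
  a(z,w)=\frac{\log\big((1-z)(1-w)\big)}{zw-z-w}=\sum_{k,m\ge0}a_{k,m}z^kw^m .
\end{equation}
The candidate is
\begin{equation}\label{eq:components}
  g_p=c_p\,(\nabla^2f)^p\,\nabla f,\qquad
  h_p=\sum_{k+m=p-1}a_{k,m}\,(\nabla^2f)^k\,\Sigma\,(\nabla^2f)^m .
\end{equation}
Here $h_0=0$, and each $h_p$ is symmetric because $a(z,w)=a(w,z)$.

\begin{lemma}\label{lem:series}
The expansions \eqref{eq:gen} exist and converge absolutely for $|z|,|w|<1$. For
the components \eqref{eq:components} and $\eta\|\nabla^2f(x)\|<1$, the series
$b(x)$ and $\cD(x)$ in \eqref{eq:sde} converge absolutely, and
\begin{equation}\label{eq:closed}
  b=U\,\frac{\log(I-\eta\Lambda)}{\eta\Lambda}\,U^\top\nabla f,\qquad
  \cD=USU^\top,\qquad
  S_{ij}=\frac{\sigma_{ij}\log\big((1-\eta\lambda_i)(1-\eta\lambda_j)\big)}
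              {\eta\lambda_i\lambda_j-(\lambda_i+\lambda_j)} .
\end{equation}
\end{lemma}

The next lemma checks the candidate on problems for which term selection changes
nothing.

\begin{lemma}\label{lem:quad}
Let $F(x;\xi)=\frac12x^\top Hx+\xi^\top x$, where $H\succ0$ and
$\xi\sim\mathcal N(0,\Sigma)$. For the components \eqref{eq:components} and
every polynomial $u$ of degree at most two, $\Psi_p=\Phi_p$ for all $p\ge0$.
\end{lemma}

These problems realize an open set of values of
$(\nabla f,\nabla^2f,\Sigma,\nabla u,\nabla^2u)$. Since both sides of
\eqref{eq:match} are polynomials in those variables, they suffice for the
general case.

\begin{theorem}[\citealp{li2026}]\label{thm:main}
Under Principle~\ref{principle}, SBEA determines the components $g_p$ and $h_p$
uniquely, and they are given by \eqref{eq:gen} and \eqref{eq:components}. At
every $x$ with $\eta\|\nabla^2f(x)\|<1$, the series $b(x)=\sum_p\eta^pg_p(x)$
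and $\cD(x)=\sum_p\eta^ph_p(x)$ converge, and their sums are given by
\eqref{eq:closed}.
\end{theorem}

\begin{remark}[Where the formulas come from]
In the setting of Lemma~\ref{lem:quad}, with $\eta\|H\|<1$ and $y=U^\top x$, the
stationary covariance of SGD has entries
$\kappa_{ij}=\eta^2\sigma_{ij}/(1-\mu_i\mu_j)$. The operator $P$ multiplies
$y_i$ by $\mu_i$, and $y_iy_j-\kappa_{ij}$ by $\mu_i\mu_j$. Asking $\eta\cL$ to
multiply these functions by $\log\mu_i$ and $\log(\mu_i\mu_j)$ forces
\eqref{eq:closed}. Thus the candidate need not be guessed.
\end{remark}

To obtain a real SDE, we need $\cD\succeq0$. The formulas \eqref{eq:closed} are
real whenever $\eta\lambda_i<1$ for all $i$, and we use them to define $b$ and
$\cD$ in that range. The following sufficient conditions are due to
\citet{li2026}.

\begin{lemma}\label{lem:psd}
The matrix $\cD$ is positive semi-definite in each of the following cases:
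\begin{enumerate}
\item $\nabla^2f$ and $\Sigma$ commute, and $\eta\lambda_i<1$ for all $i$;
\item $\Sigma\succ0$ and
  $\eta\|\nabla^2f\|\le\min\{1-\sqrt{1-\rho},\,1-\sqrt2/2\}$, where
  $\rho=\lambda_{\min}(\Sigma)/(\sqrt d\,\lambda_{\max}(\Sigma))$.
\end{enumerate}
\end{lemma}

\begin{definition}
When $\cD(x)\succeq0$ for all $x$, \HA{} is the SDE \eqref{eq:sde} with the
coefficients \eqref{eq:closed}.
\end{definition}

\section{Approximation Error Analysis of \HA}\label{sec:weak}

By Theorem~\ref{thm:main}, the difference $\Psi_p-\Phi_p$ consists of discarded
monomials only. There are none for $p\le1$, and a count of derivatives shows that
those for $p=2$ contain no factor $\nabla^2f$. This gives the two general error
bounds for \HA{} in Section~5 of \citet{li2026}.

\begin{corollary}\label{cor:weak}
Let $s,\lambda\ge1$ be upper bounds for $\|\nabla f\|$ and $\|\nabla^2f\|$ on
$\R^d$, and let $\eta\lambda\le1/2$. Let $X$ solve \HA{} with $X(0)=x_0=x$. For
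$T>0$, put
$\mathcal E=\max_{k\le T/\eta}|\E[u(x_k)]-\E[u(X(k\eta))]|$.
\begin{enumerate}
\item If $\sup_\xi|F(\cdot;\xi)|_7<\infty$ and $u\in C_b^6$, then
  $\mathcal E\le C\eta^2$, with $C$ independent of $\eta$ and $x$.
\item If $\sup_\xi|F(\cdot;\xi)|_8<\infty$ and $P^ku\in C_b^8$ for
  $0\le k<\lfloor T/\eta\rfloor$, then
  \[
    \mathcal E\le C\big(\eta^2s^3+\eta^3s^4\lambda^3\big)M(T),\qquad
    M(T)=\eta\sum_{k=0}^{\lfloor T/\eta\rfloor-1}|P^ku|_8 .
  \]
  Here $C$ depends only on $d$ and on uniform bounds for the derivatives of $f$
  of orders $3$ to $8$, the derivatives of $\Sigma$ of orders $0$ to $6$, and
  $\E\|\nabla F-\nabla f\|^4$.
\end{enumerate}
\end{corollary}

\section{Exact Recovery of SGD by \HA{} on Quadratics}\label{sec:quad}

For a quadratic objective with Gaussian noise, two moments determine the
transition law, so the match extends to all test functions.

\begin{corollary}\label{cor:exact}
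Let $F(x;\xi)=\frac12x^\top Ax+\xi^\top x$, with $A$ symmetric and
$\xi\sim\mathcal N(0,\Sigma)$. Suppose that $I-\eta A\succ0$ and $\cD\succeq0$,
as holds in both cases of Lemma~\ref{lem:psd}. If $X$ solves \HA{} with
$X(0)=x_0$, then $(X(k\eta))_{k\ge0}$ and $(x_k)_{k\ge0}$ have the same joint
law.
\end{corollary}

\begin{remark}[Larger stepsizes]
In the commuting case, \citet[Section~6.3]{li2026} also allow $\eta\lambda_i>1$,
with complex coefficients. We exclude this range. Their notion of a match
requires $X(k\eta)$ to be real, which already fails for $d=1$ and $\Sigma>0$.
The equation is then $dX=BX\,dt+D\,dW$ with $\operatorname{Im}B=\pi/\eta$ and
$D\ne0$, so $\operatorname{Im}X(\eta)$ has variance
$\int_0^\eta(\operatorname{Im}(e^{Bt}D))^2\,dt>0$. This does not affect
Theorem~\ref{thm:main}.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

The term selection rule behind \HA{} amounts to exact matching for quadratic
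objectives, quadratic test functions and additive noise. The construction of
\HA{} therefore reduces to taking the logarithm of one explicitly diagonalized
matrix. We have not revisited the results of \citet{li2026} on strong
well-posedness, on $M(T)$ for convex objectives, or on escape times. A natural
next case is SGD with momentum, whose update is also affine on quadratics,
although its iteration matrix is not symmetric.

\appendix

\section{Construction of \HA}

\subsection{Proof of Lemma~\ref{lem:series}}\label{app:series}

For $|z|,|w|<1$, both $1-z$ and $1-w$ have positive real part. Hence
$\theta=\log(1-z)+\log(1-w)$ is holomorphic and satisfies
$|\operatorname{Im}\theta|<\pi$. The function $\theta/(e^\theta-1)$ is
holomorphic on this strip, and it equals $a(z,w)$. So $a$ is holomorphic on the
open unit bidisc, where its Taylor series converges absolutely. The same follows
for $c(z)=-a(z,0)$ on the unit disc.

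In the eigenbasis of the Hessian, \eqref{eq:components} reads
\[
  [U^\top g_p]_i=c_p\lambda_i^p\,[U^\top\nabla f]_i,\qquad
  [U^\top h_pU]_{ij}=\sigma_{ij}\sum_{k+m=p-1}a_{k,m}\lambda_i^k\lambda_j^m .
\]
Multiply by $\eta^p$ and sum over $p$. Since all $|\eta\lambda_i|<1$, the sums
converge absolutely to $c(\eta\lambda_i)[U^\top\nabla f]_i$ and
$\eta\,\sigma_{ij}\,a(\eta\lambda_i,\eta\lambda_j)=S_{ij}$. This is
\eqref{eq:closed}. \qed

\subsection{Proof of Lemma~\ref{lem:quad}}

Let $V$ be the finite-dimensional space of polynomials of degree at most two.
Each $g_p$ is linear in $x$ and each $h_p$ is constant, so each $\cL_p$ maps $V$
to itself. Fix $0<\eta<1/\|H\|$. By Lemma~\ref{lem:series}, the series
$\sum_p\eta^p\cL_p$ converges absolutely, as a series of matrices on $V$, to
$\cL=b\cdot\nabla+\frac12\cD:\nabla^2$.

Put $y=U^\top x$ and $\kappa_{ij}=\eta^2\sigma_{ij}/(1-\mu_i\mu_j)$, which is
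defined because all $\mu_i\in(0,1)$. One step of SGD sends $y_i$ to
$\mu_iy_i-\eta[U^\top\xi]_i$, so
$P(y_iy_j)=\mu_i\mu_jy_iy_j+\eta^2\sigma_{ij}$. On the other hand,
\eqref{eq:closed} gives $\eta[U^\top b]_i=(\log\mu_i)\,y_i$ and
$\eta S_{ij}=-\kappa_{ij}\log(\mu_i\mu_j)$. Therefore
\begin{align*}
  Py_i&=\mu_i\,y_i, &
  P(y_iy_j-\kappa_{ij})&=\mu_i\mu_j\,(y_iy_j-\kappa_{ij}),\\
  \eta\cL y_i&=(\log\mu_i)\,y_i, &
  \eta\cL(y_iy_j-\kappa_{ij})&=\log(\mu_i\mu_j)\,(y_iy_j-\kappa_{ij}).
\end{align*}
Also $P1=1$ and $\cL1=0$. The functions $1$, $y_i$ and $y_iy_j-\kappa_{ij}$
$(i\le j)$ form a basis of $V$, so $e^{\eta\cL}=P$ on $V$.

For $u\in V$, absolute convergence lets us collect powers of $\eta$ in the matrix
exponential, which gives $e^{\eta\cL}u=u+\sum_p\eta^{p+1}\Psi_p$. The expansion
$Pu=u+\sum_p\eta^{p+1}\Phi_p$ is a finite sum. These two power series agree for
all $0<\eta<1/\|H\|$, so their coefficients agree. \qed

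\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Uniqueness.}
The double sum in \eqref{eq:psi} involves only indices below $p$. Given the
earlier components, \eqref{eq:match} therefore prescribes
$g_p\cdot\nabla u+\frac12h_p:\nabla^2u$ for all $\nabla u$ and $\nabla^2u$. This
determines $g_p$ and the symmetric matrix $h_p$.

\paragraph{Existence.}
Form $\Psi_p$ from the components \eqref{eq:components}. Then
\[
  \kept{\Psi_p}-\kept{\Phi_p}=R_p(\nabla f,\nabla^2f,\Sigma,\nabla u,\nabla^2u),
\]
where $R_p(v,H,\Sigma,r,Q)$ is a polynomial in two vectors $v,r$ and three
symmetric matrices $H,\Sigma,Q$. Its coefficients depend only on $p$ and $d$. We
must show that $R_p=0$.

Take any $(v,H,\Sigma,r,Q)$ with $H\succ0$ and $\Sigma\succ0$. Consider the
problem of Lemma~\ref{lem:quad}, with the point and test function
\[
  \bar x=H^{-1}v,\qquad
  u(x)=r^\top(x-\bar x)+\tfrac12(x-\bar x)^\top Q(x-\bar x).
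\]
At $\bar x$ we have $\nabla f=v$, $\nabla^2f=H$, $\nabla u=r$ and
$\nabla^2u=Q$. Every discarded monomial vanishes, because $f$ and $u$ are
quadratic and $\Sigma$ is constant. By Lemma~\ref{lem:quad},
\[
  R_p(v,H,\Sigma,r,Q)=\Psi_p(\bar x)-\Phi_p(\bar x)=0 .
\]
Thus $R_p$ vanishes on a nonempty open set, and so it is the zero polynomial.

Hence \eqref{eq:components} is the unique solution of \eqref{eq:match}.
Lemma~\ref{lem:series}, which holds for every symmetric Hessian, gives the
convergence and the sums. \qed

\subsection{Proof of Lemma~\ref{lem:psd}}

With $K_{ij}=\log(\mu_i\mu_j)/(\mu_i\mu_j-1)$, we have
\begin{equation}\label{eq:integral}
  S_{ij}=\eta\,\sigma_{ij}K_{ij},\qquad
  \frac1{K_{ij}}=\int_0^1(\mu_i\mu_j)^t\,dt .
\end{equation}
In the first case, $\sigma_{ij}=0$ unless $\lambda_i=\lambda_j$. So
$S=\eta\,G\sigma G\succeq0$, where $G=\operatorname{diag}(\sqrt{K_{ii}})$.

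In the second case, put $r=\eta\|\nabla^2f\|$ and $\delta=1-(1-r)^2=r(2-r)$. The
hypothesis gives $r<1/3$ and $\delta\le\rho$. By \eqref{eq:integral}, with
Jensen's inequality for the lower bound,
\[
  1-r\le\sqrt{\mu_i\mu_j}\le 1/K_{ij}\le(1+r)^2\le(1-r)^{-2}.
\]
Hence $-\delta\le K_{ij}-1\le r/(1-r)\le\delta$, where the last step uses
$(1-r)(2-r)\ge1$. It follows that
\[
  \|S/\eta-\sigma\|\le\delta\|\sigma\|_F
  \le\rho\sqrt d\,\lambda_{\max}(\Sigma)=\lambda_{\min}(\sigma),
\]
so $S\succeq0$. \qed

\section{Approximation Error Analysis}\label{app:weak}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
Take $m=3$ for the first claim and $m=4$ for the second. Let $v\in C_b^{2m}$, and
form $\Phi_p$ and $\Psi_p$ with $v$ as the test function. The constants in
$\cO(\cdot)$ depend only on $d$ and on uniform bounds for the derivatives of $f$
of orders $3$ to $2m$, those of $\Sigma$ of orders $0$ to $2m-2$, and
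$\E\|\nabla F-\nabla f\|^m$. These bounds are finite by assumption.

\paragraph{Remainders.}
With $Y=\eta\nabla^2f$, we have $b=\sum_pc_pY^p\nabla f$ and
$\cD=\eta\sum_{k,l}a_{k,l}Y^k\Sigma Y^l$. The $j$-th derivative in $Y$ of
$Y^kZY^l$ has norm at most $(k+l)^j\|Y\|^{k+l-j}\|Z\|$ for $j\le k+l$, and it
vanishes otherwise. By Lemma~\ref{lem:series}, the matrix series can therefore be
differentiated termwise, and their derivatives of each fixed order are bounded on
$\|Y\|\le1/2$. For $q\le m$ and $|\alpha|\le2m-2$, we have
$\partial_\eta^q\partial_x^\alpha Y=\cO(\lambda^q)$. The chain rule then gives,
uniformly in $0\le\eta\le1/(2\lambda)$,
\[
  \partial_\eta^qb=\cO(\lambda^qs),\qquad
  \partial_\eta^q\partial_x^\alpha b=\cO\big(\lambda^q(s+\lambda)\big),\qquad
  \partial_\eta^q\partial_x^\alpha\cD=\cO(\lambda^q).
\]
Each term of $\cL^nv$ is a derivative of $v$ times $n$ factors taken from $b$,
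$\cD$ and their $x$-derivatives. The leftmost factor is not differentiated in
$x$. Since $s+\lambda\le2s\lambda$,
\begin{equation}\label{eq:Ln}
  \partial_\eta^q\cL^nv=\cO\big(s^n\lambda^{q+n-1}|v|_{2m}\big),
  \qquad 1\le n\le m .
\end{equation}
Applying It\^o's formula $m$ times shows that, given $X(t)=x$, the expectation of
$v(X(t+\eta))$ is $\sum_{n<m}\eta^n\cL^nv(x)/n!$, up to an error of at most
$\eta^m\sup|\cL^mv|/m!$. Expand each $\cL^nv$ in $\eta$, with a Taylor remainder
of order $q=m-n$. By \eqref{eq:Ln}, the expectation equals
$v+\sum_{p\le m-2}\eta^{p+1}\Psi_p+\cO(\eta^ms^m\lambda^{m-1}|v|_{2m})$.
Taylor's theorem also gives
$Pv=v+\sum_{p\le m-2}\eta^{p+1}\Phi_p+\cO(\eta^ms^m|v|_m)$. Thus
\begin{equation}\label{eq:local}
  \E[v(X(t+\eta))\mid X(t)=x]-Pv(x)
  =\sum_{p=0}^{m-2}\eta^{p+1}(\Psi_p-\Phi_p)(x)
   +\cO\big(\eta^ms^m\lambda^{m-1}|v|_{2m}\big).
\end{equation}

\paragraph{Discarded terms.}
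By Theorem~\ref{thm:main}, only discarded monomials contribute to
$\Psi_p-\Phi_p$. None occur in $\Phi_0$, $\Phi_1$, $\Psi_0=\cL_0v$ or
$\Psi_1=\cL_1v+\frac12\cL_0^2v$. For $p=2$, we have $\Phi_2=\cO(s^3|v|_3)$ and
\[
  \Psi_2=\cL_2v+\tfrac12(\cL_0\cL_1+\cL_1\cL_0)v+\tfrac16\cL_0^3v ,
\]
where $g_0=-\nabla f$, $g_1=-\frac12\nabla^2f\nabla f$ and $h_1=\Sigma$. Nothing
is discarded from $\cL_2v$. The other monomials are of two kinds.
\begin{itemize}
\item A monomial without $\Sigma$ is a product of three derivatives of $f$ and
  one of $v$, whose orders are positive and sum to six. If it is discarded, one
  order is three and the others are one.
\item The monomials with $\Sigma$ come from
  $\nabla f\cdot\nabla(\Sigma:\nabla^2v)$ and
  $\Sigma:\nabla^2(\nabla f\cdot\nabla v)$. The factor $\nabla^2f$ appears only
  in $\Sigma:(\nabla^2f\,\nabla^2v)$, which is kept.
\end{itemize}
So no discarded monomial contains $\nabla^2f$, and
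$\Psi_2-\Phi_2=\cO(s^3|v|_3)$. The one-step error \eqref{eq:local} is therefore
$\cO(\eta^3s^3\lambda^2|v|_6)$ for $m=3$, and
$\cO((\eta^3s^3+\eta^4s^4\lambda^3)|v|_8)$ for $m=4$.

\paragraph{Summation.}
Put $v_j=P^ju$, so that $\E[u(x_k)]=v_k(x)$. Telescoping gives
\[
  \E[u(X(k\eta))]-\E[u(x_k)]
  =\sum_{j=0}^{k-1}\E\Big[v_j\big(X((k-j)\eta)\big)
     -Pv_j\big(X((k-j-1)\eta)\big)\Big].
\]
Each summand is bounded by the one-step error for $v_j$, which proves the second
claim. For the first, differentiate $v(x-\eta\nabla F(x;\xi))$ by the chain
rule. This gives $|Pv|_6\le(1+C'\eta)|v|_6$, where $C'$ depends only on $d$ and
$\sup_\xi|F(\cdot;\xi)|_7$. Hence $|v_j|_6\le e^{C'T}|u|_6$, and the sum has at
most $T/\eta$ terms of order $\eta^3$.
\end{proof}

\section{Exact Match of SGD on Quadratics}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
In the coordinates $Y=U^\top X$, \HA{} has the linear drift $BY$, where
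$B=\eta^{-1}\log(I-\eta\Lambda)$, and the constant diffusion matrix $S$. By
variation of constants, $Y((k+1)\eta)=(I-\eta\Lambda)Y(k\eta)+\zeta_k$, where the
$\zeta_k$ are independent centered Gaussian vectors with covariance
$\int_0^\eta e^{tB}Se^{tB}\,dt$. By \eqref{eq:integral}, the $(i,j)$ entry of
this matrix is
\[
  S_{ij}\int_0^\eta(\mu_i\mu_j)^{t/\eta}\,dt=\eta^2\sigma_{ij}.
\]
The sequence $U^\top x_k$ satisfies the same recursion, with the same initial
value and the same noise law.
\end{proof}

\end{document}
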